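# Random Max-Pooling Networks Evolve the Data Manifold by Ricci Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ricci flow deforms a Riemannian metric according to its curvature. Experiments suggest that a deep network does the same to a data manifold, with depth as time. To our knowledge this has not been proved for any network. We prove it for an untrained network of polynomial width. Each layer applies a Gaussian linear map and then max-pools in feature space, with a quadratic distance penalty of scale $\varepsilon$. For every smooth closed input manifold, the metric at depth $\ell$ is, with high probability, within $O(\varepsilon^2)$ of Hamilton's Ricci flow at time $\ell\varepsilon^2/2$, in every $C^j$ norm. This holds up to an explicit time at which the extrinsic curvature of the features explodes. For the round $n$-sphere, that time is the full lifespan of the Ricci flow exactly when $n\ge17$.

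**Keywords:** Feature geometry, Ricci flow, Random neural network, Max-pooling, Infinite-depth limit

## 1 Introduction

A deep network deforms the data manifold one layer at a time. The Ricci flow deforms a manifold continuously, contracting it where the curvature is positive and expanding it where the curvature is negative. Baptista et al. (2024) proposed that the first process follows the second, and Hehl et al. (2025) supported the proposal with experiments on more than 20,000 networks. The evidence consists of correlations between graph curvature and changes of distance. This paper asks whether the statement can be a theorem: is there a network, with no curvature computation built into it, whose feature metrics converge along depth to the Ricci flow?

A pointwise layer with weights independent of the data cannot do this. Two manifolds that are tangent at a point receive the same metric there, whatever their Ricci curvatures. The layer must therefore see other data points. We use max-aggregation in the current feature space, as in dynamic graph networks (Wang et al., 2019). Far points are discounted by a quadratic penalty, as in distance-transform pooling (Girshick et al., 2015).

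Related computations appear in statistical physics. The one-loop renormalization of a sigma model is the Ricci flow (Friedan, 1980). With a random field, the smooth renormalization flow can break down at a finite scale (Fisher, 1985). Balents et al. (1996) describe such renormalization by repeated optimization of a random potential against a quadratic penalty. These arguments are formal, and our proofs do not rely on them.

For wide random pointwise networks, Poole et al. (2016) have computed the growth of length and extrinsic curvature with depth. Hehl et al. (2025) have proved that wide linear layers preserve neighborhood graphs and that a ReLU can rewire them. Van der Hoorn et al. (2023) and García Trillos and Weber (2023) have proved consistency of graph curvature on a fixed manifold. Gigli and Mantegazza (2014) have constructed a deformation tangent to the Ricci flow, which departs from it at second order (Gang, 2026). Mémoli et al. (2019) have proposed a related transform of data sets. Moreover, Berman (2013) has obtained Kähler–Ricci flows as limits of Bergman iterations. None of these results derives the Ricci flow from the layers of a network.

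In this paper, the input is any smooth closed submanifold of Euclidean space, and the weights are independent Gaussians. We establish four results.

1. One layer changes the metric by $-\varepsilon^2\operatorname{Ric}+O(\varepsilon^4)$. The extrinsic terms cancel with no tuning (Lemmas 5 and 7).
2. One layer increases a Sobolev energy of the feature manifold by a factor of at most $1+O(\varepsilon^2)$, with no loss of derivatives (Lemma 8). This is the main estimate.
3. Over order $\varepsilon^{-2}$ layers, the metrics converge to the Ricci flow at rate $\varepsilon^2$, up to the explosion time $T_*$ of a closed equation for the extrinsic curvature (Theorem 9).
4. We determine when $T_*$ is the extinction time of a round sphere (Theorem 10), and we pass to finite samples from any distribution of full support (Corollary 11).

We make no claim about the trained ReLU classifiers used in the experiments cited above.

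## 2 Ricci Flow

Let $M$ be a closed connected $n$-manifold, and let $z_0:M\to\mathbb R^{m_0}$ be a smooth embedding with induced metric $g_0$. The Ricci flow is
$$\partial_tg=-2\operatorname{Ric}(g),\qquad g(0)=g_0. \tag{1}$$
It has a unique smooth solution, which continues while its curvature is bounded (Hamilton, 1982). Unless stated otherwise, $C^j$ norms on $M$ refer to $g_0$.

For an embedding $z$, let $A=\nabla^2z$ be the second fundamental form and $H=\Delta z$ the mean curvature vector. Let $\Pi$ be the orthogonal projector onto the tangent plane. Matrices carry the Frobenius norm, and repeated indices are summed in an orthonormal frame. Put
$$S_{ijkl}=\langle A_{ij},A_{kl}\rangle,\qquad \operatorname{tr}S=S_{ijij}=|A|^2 .$$
The Gauss equation reads $R_{ipjq}=S_{ijpq}-S_{iqjp}$, and $\operatorname{Ric}_{ij}=R_{ipjp}$. The Lichnerowicz Laplacian is $\Delta_L=\Delta+\mathring R$, where
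$$(\mathring Rh)_{ij}=2R_{ipjq}h_{pq}-\operatorname{Ric}_{ip}h_{pj}-\operatorname{Ric}_{jp}h_{ip}.$$

### 2.1 Stability under a Small Forcing Term

Equation (1) is only weakly parabolic. A linear form of the trick of DeTurck (1983) shows that smooth approximate solutions still stay close to it.

**Lemma 1.** Let $g(t)$ solve (1) on $[0,T]$. Let $\hat g(t)$, $0\le t\le T'\le T$, be smooth metrics, piecewise linear in $t$, with $\hat g(0)=g_0$ and
$$\hat g\ge B^{-1}g_0,\qquad \|\hat g\|_{C^{j+8}}\le B,\qquad \|\partial_t\hat g+2\operatorname{Ric}(\hat g)\|_{C^{j+2}}\le\delta .$$
Then $\|\hat g-g\|_{C^j}\le C\delta$, where $C$ depends only on $g,T,j,B$.

**Proof.** See Appendix B.1. ∎

### 2.2 Explosion of the Extrinsic Curvature

The network evolves an embedding as well as a metric. Its extrinsic curvature will follow the next equation.

**Definition 2.** Along (1), let $S(t)$ start from the tensor $S$ of $z_0$ and solve
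$$\partial_tS=\Delta S+\mathcal RS+\mathcal Q(S). \tag{2}$$
Here $\mathcal RS$ is the sum of $\mathring R$ acting on the first and on the second pair of indices, and
$$\begin{aligned}\mathcal Q(S)_{ijkl}={}&-2S_{ijpq}S_{klpq}+(S_{ipjq}+S_{iqjp})(S_{kplq}+S_{kqlp})\\&+2S_{ipkq}S_{jplq}+2S_{iplq}S_{jpkq}.\end{aligned}$$
The *explosion time* $T_*$ is the maximal time for which (1) and (2) both have smooth solutions.

**Lemma 3.** We have $T_*\ge c_n/\max|A_0|^2$, where $A_0$ belongs to $z_0$ and $c_n>0$ depends only on $n$. If $T_*<\infty$, then $|\operatorname{Rm}|+|S|$ is unbounded on $[0,T_*)$.

**Proof.** Equation (2) is a semilinear heat equation. Hence both solutions continue while $\psi=|\operatorname{Rm}|^2+|S|^2$ is bounded. The evolution of $\operatorname{Rm}$ also has a quadratic reaction term, so $\partial_t\psi\le\Delta\psi+C_n\psi^{3/2}$. The Gauss equation gives $\psi(0)\le C_n\max|A_0|^4$, and the maximum principle applies. ∎

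## 3 Evolution of Feature Manifolds under Max-Pooling

**Definition 4.** Fix a scale $\varepsilon>0$ and a width $m$. For $a=1,\dots,m$, define
$$z_{\ell+1}(x)_a=\frac1{\sqrt m}\max_{y\in M}\left[\langle\theta_{\ell,a},z_\ell(y)\rangle-\frac{|z_\ell(x)-z_\ell(y)|^2}{2\varepsilon}\right], \tag{3}$$
where the $\theta_{\ell,a}$ are independent standard Gaussian vectors. Write $g_\ell$ and $S_\ell$ for the metric and the tensor $S$ of $z_\ell$. Set $\tau=\varepsilon^2/2$ and $t_\ell=\ell\tau$.

Throughout, $\varepsilon^{-9}\le m\le\varepsilon^{-b}$ for an arbitrary fixed $b>9$.

### 3.1 Analysis of One Layer

We will show that a layer moves the manifold by mean curvature and appends a small copy of its Gauss map. The classical formula for the metric of the Gauss map (Obata, 1968) then produces the Ricci tensor.

**Lemma 5.** For an embedding $z$, the map $\tilde z=(z+\tau H,\sqrt\tau\,\Pi)$ satisfies
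$$\tilde g=g-2\tau\operatorname{Ric}(g)+O(\tau^2),\qquad \tilde S=S+\tau\big(\Delta S+\mathcal RS+\mathcal Q(S)\big)+O(\tau^2).$$
The remainders in $C^j$ are controlled by $j+4$ covariant derivatives of $z$.

**Proof.** See Appendix B.2. ∎

Let $\Sigma\subset\mathbb R^d$ be a smooth closed connected $n$-manifold, with tangent spaces $T_x$ and normal spaces $N_x$. Its reach is (Federer, 1959)
$$\operatorname{reach}\Sigma=\inf_{x\ne y}\frac{|y-x|^2}{2\operatorname{dist}(y-x,T_x)}. \tag{4}$$
Near $x$, write $\Sigma$ as a graph $\varphi_x(u)=x+u+f_x(u)$, with $u\in T_x$ and $f_x(u)\in N_x$.

**Definition 6.** Let $A_j(x)=\partial^jf_x(0)$ for $j\ge2$, so that $A_2=A$. The energy of order $k$ is
$$\mathcal E_k(\Sigma)=\int_\Sigma\Big(1+\sum_{j=2}^k|A_j|^2\Big).$$

In Lemmas 7 and 8 and their proofs we assume
$$\operatorname{reach}\Sigma\ge r,\qquad \mathcal E_k(\Sigma)\le\Lambda,\qquad p:=k-n-10\ge10. \tag{5}$$
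There, constants $C$ depend only on $n,k,r$, while constants $C_\Lambda$ may also depend on $\Lambda$ and $b$. We take $\varepsilon\le1/C_\Lambda$. No constant depends on $d$. Let $z':\Sigma\to\mathbb R^m$ be the layer (3) applied to the inclusion of $\Sigma$.

**Lemma 7.** With probability at least $1-\exp(-\log^2\varepsilon/C_\Lambda)$, the map $z'$ is a smooth embedding and
$$\Big\||z'(x)-z'(y)|^2-|x-y|^2-\varepsilon^2\,\Xi(x,y)\Big\|_{C^p(\Sigma\times\Sigma)}\le C_\Lambda\varepsilon^4, \tag{6}$$
where $\Xi(x,y)=\langle x-y,H_x-H_y\rangle+\frac12|\Pi_x-\Pi_y|^2$.

**Proof.** See Appendix C. ∎

The squared distances of $\tilde z$ also satisfy (6). Both $g$ and $S$ are smooth functions of the first four derivatives of the squared distance on the diagonal. Therefore the expansions of Lemma 5 hold for $z'$, in $C^{p-2}$ and $C^{p-4}$ respectively.

### 3.2 One-Layer Stability in the Sobolev Norm

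Lemma 7 loses derivatives, so it cannot be iterated on its own. The next estimate loses none.

**Lemma 8.** With probability at least $1-\exp(-\log^2\varepsilon/C_\Lambda)$,
$$\mathcal E_k(z'(\Sigma))\le(1+C\varepsilon^2)\,\mathcal E_k(\Sigma).$$
The constant $C$ is independent of $\Lambda$.

**Proof.** See Appendix D. ∎

The proof compares each derivative of a pooled channel with the same derivative of the unpooled channel *at the maximizer*. The relative error is of order $\varepsilon$, and its leading part cancels after averaging.

### 3.3 Convergence up to the Explosion Time

**Theorem 9.** Fix $z_0$, $T<T_*$, $j\ge0$ and $b>9$. There is a constant $C$ such that, for $\varepsilon\le1/C$, the following holds with probability at least $1-\exp(-\log^2\varepsilon/C)$. For every $\ell$ with $t_\ell\le T$, the map $z_\ell$ is a smooth embedding of reach at least $1/C$, and
$$\|g_\ell-g(t_\ell)\|_{C^j}+\|S_\ell-S(t_\ell)\|_{C^0}\le C\varepsilon^2. \tag{7}$$

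**Proof.** We may assume $j\ge2$. Take $k=j+n+22$, so that $p=j+12$. Choose $K,L\ge1$ such that, on $[0,T]$,
$$\operatorname{tr}S(t)\le K^2-1,\qquad 2L^{-2}g_0\le g(t)\le\tfrac12L^2g_0 .$$
Write $D_\ell(x,y)=|z_\ell(x)-z_\ell(y)|$ and $\mathcal K=\{(x,y):d_{g_0}(x,y)\ge1/(KL)\}$. Define
$$\mu_\ell=\min\Big\{(2KL^2)^{-2},\ \min_{\mathcal K}D_\ell^2\Big\},\qquad r=\tfrac14\min\big\{K^{-1},\ \sqrt{\mu_0}\,e^{-4nK^2T}\big\}.$$
Finally let $\Lambda=e^{2C_1T}\mathcal E_k(z_0(M))$, where $C_1$ is the constant of Lemma 8 for this $r$. Constants below may depend on all these choices.

We prove (5) and (7) by induction on $\ell$. Step 3 verifies the reach condition at $\ell=0$ as well. Suppose they hold through layer $\ell$, and apply Lemmas 7 and 8 conditionally on the earlier layers. Then $z_{\ell+1}$ is a smooth embedding with energy at most $(1+C_1\varepsilon^2)^{\ell+1}\mathcal E_k(z_0(M))\le\Lambda$.

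*Step 1: the metric.* For $i\le\ell$, the increment $e_i=g_{i+1}-g_i$ and its first $p-2$ covariant derivatives with respect to $g_i$ are $O(\varepsilon^2)$. Hence the $g_i$ are uniformly equivalent to $g_0$. Work in a fixed atlas, and suppose the derivatives of $g_i$ of order less than $q$ are bounded. Converting covariant derivatives to ordinary ones gives
$$|\partial^qe_i|\le C\varepsilon^2(1+|\partial^qg_i|).$$
Gronwall's inequality and induction on $q$ bound $g_0,\dots,g_{\ell+1}$ in $C^{p-2}$.

By Lemmas 5 and 7, their piecewise linear interpolation satisfies Lemma 1 with $\delta=C\varepsilon^2$. This proves the first half of (7).

*Step 2: the extrinsic curvature.* The piecewise linear interpolation $\hat S$ is bounded in $C^2$. By Lemmas 5 and 7 and Step 1, it solves (2) along $g(t)$ with error $O(\varepsilon^2)$. Thus
$$|(\partial_t-\Delta)(\hat S-S)|\le C|\hat S-S|+C\varepsilon^2 .$$
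The maximum principle gives the second half of (7). For small $\varepsilon$, it follows that $z_{\ell+1}$ has $|A|\le K$ and $L^{-2}g_0\le g_{\ell+1}\le L^2g_0$.

*Step 3: the reach.* A pair with $d_{g_0}\le1/(KL)$ is joined by a $g_{\ell+1}$-geodesic of length $s\le1/K$. Its chord is at least $s/2$, and the normal part of the chord is at most $Ks^2/2$. Its quotient in (4) is therefore at least $1/(4K)$. Also $D_{\ell+1}\ge1/(2KL^2)$ on $\partial\mathcal K$.

Suppose $\mu_{\ell+1}<(2KL^2)^{-2}$. Then $\mu_{\ell+1}$ is attained at an interior local minimum $(x,y)$. Identify these points with their images. Take principal bases $v_i,v_i'$ of the two tangent planes, with angles $\alpha_i\in[0,\pi/2]$, and put
$$\sigma=\sum_i\sin^2\alpha_i=\tfrac12|\Pi_x-\Pi_y|^2 .$$
The second derivatives of $D_{\ell+1}^2$ in the directions $(v_i,v_i')$ are nonnegative. Summing them gives
$$\langle x-y,H_x-H_y\rangle\ge-2\sum_i(1-\cos\alpha_i).$$
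Hence $\Xi_{\ell+1}\ge-\sum_i(1-\cos\alpha_i)^2\ge-\sigma^2$. We also have $\Xi_{\ell+1}\ge\sigma-2\sqrt nKD_{\ell+1}$. If $\Xi_{\ell+1}$ is negative, the second bound controls $\sigma$. So in all cases
$$\Xi_{\ell+1}(x,y)\ge-4nK^2\mu_{\ell+1}.$$

The function $\Xi$ is determined by three derivatives of $D^2$, so (6) gives $\Xi_\ell=\Xi_{\ell+1}+O(\varepsilon^2)$. Using (6) again,
$$(1+4nK^2\varepsilon^2)\,\mu_{\ell+1}\ge\mu_\ell-C\varepsilon^4 .$$
This inequality is trivial when $\mu_{\ell+1}=(2KL^2)^{-2}$. Iterating it yields
$$\mu_{\ell+1}\ge\mu_0e^{-8nK^2T}-C\varepsilon^2\ge4r^2 .$$
On $\mathcal K$, the quotient in (4) is at least $D_{\ell+1}/2\ge r$. This closes the induction. A union bound over at most $2T/\varepsilon^2$ layers finishes the proof. ∎

**Remark.** The Gauss equation passes to the limit in (7), so $|\operatorname{Rm}|\le2|S|$. By Lemma 3, a finite $T_*$ is thus exactly the time at which the extrinsic curvature of the features ceases to be bounded uniformly in $\varepsilon$. We do not determine the behavior of the metric after $T_*$.

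## 4 Round Spheres and Finite Samples

### 4.1 The Explosion Time of a Sphere

**Theorem 10.** Let $z_0$ be the unit sphere $S^n\subset\mathbb R^{n+1}$, with $n\ge2$. Then $T_*$ equals the extinction time $1/(2(n-1))$ of the Ricci flow if and only if $n\ge17$.

**Proof.** The sectional curvature is $\lambda=(1-2(n-1)t)^{-1}$, and $\partial_tg=-2(n-1)\lambda g$. Put $P_{ijkl}=g_{ij}g_{kl}$ and $I_{ijkl}=g_{ik}g_{jl}+g_{il}g_{jk}$. For $S=\alpha P+\beta I$, contraction gives
$$\mathcal RS=4\lambda\beta(2P-nI),$$
$$\mathcal Q(S)=\big[(4-2n)\alpha^2+(4n+12)\beta^2\big]P+\big[2\alpha^2+12\alpha\beta+2(n+1)\beta^2\big]I .$$
Both $P$ and $I$ decay at rate $4(n-1)\lambda$. Hence (2) is solved by $\alpha=\lambda+\beta$, where
$$\dot\beta=2\lambda^2+12\lambda\beta+2(n+8)\beta^2,\qquad\beta(0)=0 .$$
Set $q=\beta/\lambda$ and $ds=2\lambda\,dt$, so that extinction occurs at $s=\infty$. Then
$$\frac{dq}{ds}=1-(n-7)q+(n+8)q^2,\qquad q(0)=0 .$$
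The discriminant is $(n-1)(n-17)$. For $n\ge17$ there is a positive root, which bounds $q$. For $2\le n\le16$ there is no real root, and $q$ explodes at a finite $s$. ∎

The threshold $n+1=18$ is known from the renormalization equations of the random-field $O(N)$ model (Fisher, 1985; Tissier and Tarjus, 2006). Theorem 9 makes it a statement about the network.

### 4.2 Networks on Finite Samples

Let $x_1,x_2,\dots$ be independent draws from any distribution with support $M$. Define $\hat z_\ell$ by (3), with the maximum restricted to $x_1,\dots,x_N$. Once the sample is fixed, each layer is a feedforward map: a maxout layer whose slopes are the stored features, minus a common quadratic term.

Join two sample points when their features $\hat z_\ell$ are within distance $\varepsilon$, and give the edge that length. Let $\hat d_\ell$ be the shortest-path distance.

**Corollary 11.** On the event of Theorem 9, almost surely,
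$$\limsup_{N\to\infty}\ \max_{t_\ell\le T}\ \max_{i,i'\le N}\big|\hat d_\ell(x_i,x_{i'})-d_{g(t_\ell)}(x_i,x_{i'})\big|\le C\varepsilon^2 .$$

**Proof.** The sample becomes dense almost surely. By induction on $\ell$ and uniform continuity in (3), $\hat z_\ell\to z_\ell$ uniformly. Following a minimizing geodesic in steps of about $\varepsilon/2$ gives $\hat d_\ell\le d_{g_\ell}+o(1)$.

Conversely, take a shortest path with the fewest edges. Any two consecutive edges have total length greater than $\varepsilon$, so there are $O(1/\varepsilon)$ edges. By the reach bound, each has length at least $(1-C\varepsilon^2)$ times the $g_\ell$-distance of its endpoints, minus $o(1)$. Sum over the edges and apply (7). ∎

## 5 Conclusion

We have proved that depth in a random max-pooling network is Ricci flow time. The result holds in every dimension, at finite width, and up to the time when the extrinsic curvature of the features explodes. Three questions remain open. We have no polynomial bound on the sample size in Corollary 11. Pooling over a hard ball formally gives the same flow, but it creates kinks that our estimates do not cover. Finally, the theorem concerns random weights, and the effect of training is unknown.

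## Appendix A. Geometry in Graph Charts

Assume (5), and put $\kappa=k-2$.

**1. Charts.** By the reach bound, each $\varphi_x$ is defined on a ball of radius $cr$, for an absolute constant $c$. It covers all points of $\Sigma$ within that distance of $x$, and it satisfies $|df_x|\le1/10$ and $|\partial^2f_x|\le C$. Fix charts $\varphi_{x_i}$ of bounded overlap whose half-size balls cover $\Sigma$. Their number is at most $C\operatorname{vol}\Sigma$. Consequently $\operatorname{vol}\Sigma\ge1/C$ and $d_\Sigma(x,y)\le C_\Lambda|x-y|$.

**2. Change of chart.** For a smooth map $h$ from $\Sigma$ to a Euclidean space, define
$$\mathcal D^jh(x)=\partial^j(h\circ\varphi_x)(0),\qquad \mathsf a_h=1+\sum_{j=3}^k\big(|A_j|+|\mathcal D^jh|\big)^{1/(j-2)} .$$
Write $\mathsf a$ for $\mathsf a_h$ with $h=0$. We give a derivative of order $j\ge2$ the *weight* $j-2$, and weights add in products.

Suppose $|\mathcal Dh|+|\mathcal D^2h|\le K$, and let $C_K$ denote constants of the form $C(1+K)^C$. If $y=\varphi_x(u)$, then $\varphi_x=\varphi_y\circ\chi^{-1}$ near $u$, where $\chi=\Pi_x(\varphi_y-x)$. By the chain rule, $\partial^j(h\circ\varphi_x)(u)$ is a sum, with bounded coefficients, of products
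$$\mathcal D^qh(y)\prod_iA_{j_i}(y),\qquad (q-1)+\sum_i(j_i-1)=j-1 .$$
Only the terms containing $\mathcal D^jh$ or $A_j$ have weight greater than $j-3$. Thus, for $3\le j\le k$,
$$|\partial^j(h\circ\varphi_x)(u)|\le C_K\big(|\mathcal D^jh|+|A_j|+\mathsf a_h^{j-3}\big)(y)\le C_K\,\mathsf a_h(y)^{j-2}. \tag{8}$$
The same bound holds for $\partial^jf_x(u)$, with $\mathsf a$ in place of $\mathsf a_h$. The inverse change of chart gives
$$\mathsf a_h(y)\le C_K\Big(1+\sum_{j=3}^k\big|\partial^j(\varphi_x,h\circ\varphi_x)(u)\big|^{1/(j-2)}\Big). \tag{9}$$

**3. Interpolation.** Let $\|h\|_{(k)}^2=\sum_i\|\partial(h\circ\varphi_{x_i})\|_{H^{k-1}}^2$. Up to factors $C_K$,
$$\int\mathsf a_h^{2\kappa}\ \asymp\ \mathcal E_k+\int|\mathcal D^kh|^2\ \asymp\ \mathcal E_k+\|h\|_{(k)}^2 . \tag{10}$$
To see this, use the Gagliardo–Nirenberg inequality on a ball (Nirenberg, 1959):
$$\|\partial^qv\|_{2\kappa/q}\le C\|v\|_\infty^{1-q/\kappa}\|\partial^\kappa v\|_2^{q/\kappa}+C\|v\|_\infty .$$
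Its proof by extension and integration by parts applies to Hilbert-valued $v$, so the target dimension plays no role. The same is true of Sobolev embedding. Apply the inequality to $v=\partial^2(\varphi_{x_i},h\circ\varphi_{x_i})$, and use (9) and then (8):
$$\int\mathsf a_h^{2\kappa}\le C_K\Big(\mathcal E_k+\int|\mathcal D^kh|^2+\int\mathsf a_h^{2\kappa-2}\Big).$$
Young's inequality absorbs the last term. If (8) is applied only to the component $\varphi_{x_i}$, we get the same bound with $\|h\|_{(k)}^2$ in the middle. The reverse inequalities follow from (8) and the definitions.

**4. Exchange of base points.** For nearby $x,y$ and a scale $s>0$, write $y=\varphi_x(sw)$ and $x=\varphi_y(sw')$. Then
$$dx\,dw=s^{-n}\big|\det(\Pi_x|_{T_y})\big|\,dx\,dy=dy\,dw', \tag{11}$$
because $\Pi_x|_{T_y}$ and $\Pi_y|_{T_x}$ are adjoint. Identify the two tangent planes by the isometric part of these projections. Under this identification, $w'=-w+O(s^2|w|^3)$.

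## Appendix B. Proofs for the Limit Equations

### B.1 Proof for Lemma 1

Put $h=\hat g-g$. The linearization of $-2\operatorname{Ric}$ at $g$ is (Chow et al., 2006)
$$\mathcal Ah=\Delta_Lh+\mathcal L_{V(h)}g,\qquad V(h)=\tfrac12\nabla\operatorname{tr}h-\operatorname{div}h,$$
where $\mathcal L$ is the Lie derivative. Thus $\partial_th=\mathcal Ah+F$. Taylor's formula and interpolation give
$$\|F\|_{C^{j+2}}\le\delta+C\|h\|_{C^{j+4}}^2\le\delta+C\|h\|_{C^j}\|h\|_{C^{j+8}}\le\delta+C\|h\|_{C^j}.$$

Solve the linear parabolic equation
$$\partial_tX=\Delta X+\operatorname{Ric}(X)+V(h),\qquad X(0)=0,$$
and set $u=h-\mathcal L_Xg$. Since $V(\mathcal L_Xg)=-\Delta X-\operatorname{Ric}(X)$, we have $\partial_tX=V(u)$. Diffeomorphism invariance gives $\mathcal A(\mathcal L_Xg)=-2\mathcal L_X\operatorname{Ric}$. Therefore
$$\partial_tu=\mathcal Au-\mathcal L_{\partial_tX}g+F=\Delta_Lu+F .$$

The maximum principle, applied to $u$ and its derivatives, gives $\|u(t)\|_{C^{j+2}}\le C\int_0^t\|F\|_{C^{j+2}}$. Integrating $\partial_tX=V(u)$ gives the same bound for $\|X\|_{C^{j+1}}$, and hence for $\|h\|_{C^j}$. Gronwall's inequality concludes the proof. ∎

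### B.2 Proof for Lemma 5

Write $z_p=\nabla_pz$. Then $\Pi=z_p\otimes z_p$ and $\nabla_j\Pi=A_{jp}\otimes z_p+z_p\otimes A_{jp}$. Since $\langle z_i,\nabla_jH\rangle=-S_{ijpp}$,
$$\tilde g_{ij}=g_{ij}-2\tau S_{ijpp}+2\tau S_{ipjp}+O(\tau^2)=g_{ij}-2\tau\operatorname{Ric}_{ij}+O(\tau^2).$$

The tangential part of $\nabla^2\tilde z$ is the difference of the two Levi-Civita connections, which is $O(\tau)$. Removing it changes inner products by $O(\tau^2)$. So the coefficient of $\tau$ in $\tilde S_{ijkl}$ is
$$\langle\nabla_{ij}H,A_{kl}\rangle+\langle A_{ij},\nabla_{kl}H\rangle+\langle\nabla_{ij}\Pi,\nabla_{kl}\Pi\rangle. \tag{12}$$

Commuting derivatives shows that $\nabla^2\Delta z-\Delta_L\nabla^2z$ is a contraction of $\nabla\operatorname{Ric}$ with $\nabla z$, and hence is tangential. Also $\nabla_pA_{ij}=\nabla_p^\perp A_{ij}-S_{ijpq}z_q$. The first two terms of (12) therefore sum to
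$$(\Delta S+\mathcal RS)_{ijkl}-2\langle\nabla^\perp_pA_{ij},\nabla^\perp_pA_{kl}\rangle-2S_{ijpq}S_{klpq}.$$
By the Codazzi equation,
$$\begin{aligned}\nabla_{ij}\Pi={}&\big[\nabla_p^\perp A_{ij}\otimes z_p+z_p\otimes\nabla^\perp_pA_{ij}\big]-\big[(S_{ipjq}+S_{iqjp})z_p\otimes z_q\big]\\&+\big[A_{ip}\otimes A_{jp}+A_{jp}\otimes A_{ip}\big].\end{aligned}$$
The three brackets lie in mutually orthogonal blocks. The first contributes $2\langle\nabla^\perp_pA_{ij},\nabla^\perp_pA_{kl}\rangle$ to (12), which cancels the gradient term above. The other two give the remaining terms of $\mathcal Q(S)$. ∎

## Appendix C. Proofs for One Layer

### C.1 Good Channels

For a standard Gaussian $\theta\in\mathbb R^d$, put
$$G(y)=\langle\theta,y\rangle,\qquad U(x)=\max_{y\in\Sigma}\Big[G(y)-\frac{|x-y|^2}{2\varepsilon}\Big],\qquad\|\theta\|_*=\|G\|_{(k)} .$$
The last quantity is a Hilbert seminorm, and $\mathbb E\|\theta\|_*^2\le C\Lambda$ by (10). Hence
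$$\|\theta\|_*\le C_\Lambda|\theta|,\qquad \mathbb P(\|\theta\|_*>s)\le2e^{-s^2/C_\Lambda}.$$
The same tail bound holds for every orthogonal projection of $\theta$. By Sobolev embedding, the charts have derivatives of orders $1$ to $p+10$ bounded by $C_\Lambda$. Those of $G$ are bounded by $C_\Lambda\|\theta\|_*$.

Let $\rho=\log(1/\varepsilon)$. Call $\theta$ *good* if $\|\theta\|_*\le\rho$, and write $\mathbf 1$ for the indicator of this event. All $m$ channels are good, except with probability $e^{-\rho^2/C_\Lambda}$.

Fix a good $\theta$ and a point $x$. Write $f=f_x$, $\theta=(\xi,\eta)\in T_x\oplus N_x$, and $F=\langle\eta,f\rangle$. Comparison with $y=x$ shows that each maximizer lies within $C_\Lambda\|\theta\|_*\varepsilon\le\rho^2\varepsilon$ of $x$. On the chart ball of radius $2\rho^2\varepsilon$, the objective has Hessian $-\varepsilon^{-1}(I+o(1))$. The maximizer is therefore unique and depends smoothly on the query point.

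Write the maximizer for the query $\varphi_x(u)$ as $\varphi_x(u+\varepsilon W(u))$. Set
$$\phi_t(u)=df(u+t\varepsilon W(u)),\qquad\bar\phi=\int_0^1\phi_t\,dt .$$
The first-order condition and the envelope theorem give
$$W+\phi_1^\top\bar\phi W=\xi+\phi_1^\top\eta, \tag{13}$$
$$\partial(U\circ\varphi_x)=W+\phi_0^\top\bar\phi W=\xi+\phi_1^\top\eta-(\phi_1-\phi_0)^\top\bar\phi W. \tag{14}$$
Put $w=W(0)$. Since $\phi_0(0)=0$, we have $\mathcal DU(x)=w$.

### C.2 An Expansion without Loss of Derivatives

A *monomial* is a tensor contraction of copies of $w$, copies of $\eta$, and *factors* $\partial^{j_i}f(t_i\varepsilon w)$ with $2\le j_i\le k$. It may be integrated against a finite measure in the parameters $t_i\in[0,1]$. Each $\eta$ is contracted with the value of one factor, which turns that factor into $\partial^{j_i}F$.

The *degree* of a monomial counts the copies of $w$ and $\eta$. Its *order* is $\sum(j_i-1)$, so its weight is its order minus its number of factors. Let $\mathcal P(e,\sigma)$ denote linear combinations, with universal coefficients, of monomials of degree $e$ and order $\sigma$.

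Write $O_s$ for a quantity bounded by a finite sum of such parameter integrals of
$$C(1+|w|)^C\prod_i|\partial^{j_i}f(t_i\varepsilon w)|\prod_i|\partial^{l_i}F(t_i'\varepsilon w)|,$$
with derivative orders in $[2,k]$ and total weight at most $s$.

*Freezing* a monomial means setting every $t_i=0$. For a monomial of weight $s\le k-3$, this changes it by $\varepsilon O_{s+1}$.

**Lemma 12.** For good $\theta$ and $2\le j\le k$,
$$\mathcal D^jU(x)=\partial^jF(\varepsilon w)+\varepsilon B_j+\varepsilon^2O_{j-2}, \tag{15}$$
where $B_j\in\mathcal P(2,j)$ has weight at most $j-2$. Moreover,
$$B_j=B_j^{\rm ev}+\langle\eta,L_j(x)w\rangle+\varepsilon O_{j-2}. \tag{16}$$
Here $B_j^{\rm ev}$ is the part of $B_j$ that is even in $\eta$. The tensor $L_j(x)$ is a universal polynomial in the $A_i(x)$ of weight at most $j-3$, and $L_2=0$.

**Proof.** All quantities are evaluated at $u=0$. Since $df(0)=0$, we have $\phi_t\in\varepsilon\mathcal P(1,1)$. We claim that, for $1\le i\le k-1$,
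$$\partial^iW\in\mathcal P(1,i)+\varepsilon O_{i-1}, \tag{17}$$
$$\partial^i\phi_t\in\partial^{i+1}f(t\varepsilon w)+\varepsilon\mathcal P(1,i+1)+\varepsilon^2O_{i-1}. \tag{18}$$

Suppose (17) holds through order $i$. In the chain rule for $\partial^i\phi_t$, a term with $q$ differentiated copies of $W$ is $\varepsilon^qO_{i-1}$. This gives (18), and the monomials of its middle term have at least two factors. The same argument applies with $F$ in place of $f$, which raises degrees by one.

To prove (17) inductively, differentiate (13) $i$ times. The derivative $\partial^iW$ occurs linearly, with coefficient $I+\varepsilon O_0$. For good $\theta$, this coefficient is within $1/2$ of $I$. The other terms are $\partial^{i+1}F(\varepsilon w)$, terms $\varepsilon O_{i-1}$, and the products
$$\partial^a\phi_1^\top\,\partial^b\bar\phi\,\partial^cW,\qquad a,b\ge1,\quad a+b+c=i .$$
By induction these products lie in $\mathcal P(1,i)+\varepsilon O_{i-1}$. This proves (17).

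Now differentiate the last expression in (14) $j-1$ times. The term $\phi_1^\top\eta$ has the form (15), by (18) for $F$. The remaining terms are
$$\partial^a(\phi_1-\phi_0)^\top\,\partial^b\bar\phi\,\partial^cW,\qquad a+b+c=j-1 .$$

- If $b=0$, the factor $\bar\phi\in\varepsilon\mathcal P(1,1)$ supplies one power of $\varepsilon$.
- If $b\ge1$, then $a\le j-2$. Use (18) and
$$\partial^{a+1}f(\varepsilon w)-\partial^{a+1}f(0)=\varepsilon\int_0^1\partial^{a+2}f(t\varepsilon w)w\,dt$$
to get $\partial^a(\phi_1-\phi_0)\in\varepsilon\mathcal P(1,a+1)+\varepsilon^2O_a$.

In both cases the product lies in $\varepsilon\mathcal P(2,j)+\varepsilon^2O_{j-2}$. Every monomial of $B_j$ has at least two factors, so its weight is at most $j-2$. This proves (15).

In a monomial with exactly one $\eta$, one normal value is paired with $\eta$ and the others are paired with each other. It therefore has an odd number of factors, hence at least three, and its weight is at most $j-3$. Freezing these monomials gives (16). ∎

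### C.3 Concentration over the Channels

For good $\theta$, Lemma 12 gives $|\mathcal DU|+|\mathcal D^2U|\le C_\Lambda\rho^C$. With (8), it also gives
$$|\mathcal D^jU(x)|\le C_\Lambda\rho^C\int\mathsf a_G\big(\varphi_x(t\varepsilon\nabla U(x))\big)^{j-2}\,\nu(dt)$$
for a finite measure $\nu$ on $[0,1]$. Each map $x\mapsto\varphi_x(t\varepsilon\nabla U(x))$ is within $C_\Lambda\varepsilon\rho^C$ of the identity in $C^1$. It is thus a diffeomorphism with Jacobian at least $1/2$. Jensen's inequality and (10) yield
$$\int\mathsf a_U^{2\kappa}+\|U\|_{(k)}^2\le C_\Lambda\rho^C .$$
Consequently, each of the following random elements has norm at most $C_\Lambda\rho^C$:

- $\mathbf 1\,(U(x)-U(y))^2$, in the algebra $H^k$ of the product charts, which embeds in $C^p$;
- $\mathbf 1\int|\mathcal D^jU|^2$, in $\mathbb R$, for $2\le j\le k$;
- $\mathbf 1\,\mathcal D^jU\otimes\mathcal DU$, in $L^{2\kappa/(j-1)}$, for $2\le j\le k-1$.

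We use the inequality of Pinelis (1994). In a Hilbert space, or in $L^q$ with $2\le q<\infty$, take $m$ independent centered elements of norm at most $B$. Their average has norm greater than $s$ with probability at most $2\exp(-ms^2/(C_qB^2))$.

Since $m\ge\varepsilon^{-9}$, all the channel averages above are within $\varepsilon^4$ of their expectations, except with probability $e^{-\rho^2/C_\Lambda}$. From now on we work on this event, with all channels good.

### C.4 Proof for Lemma 7

Equation (13) also defines $W$ for each parameter in $[0,\varepsilon]$, with a uniformly invertible linearization. Its derivatives in $(u,\varepsilon)$ of order at most $p+5$ are bounded by $C_\Lambda(1+\|\theta\|_*)^C$. The envelope theorem gives $\partial_\varepsilon U=\frac12(|W|^2+|\bar\phi W|^2)$, and (13) gives $w=\xi+\varepsilon\,\partial^2F(0)\xi+O(\varepsilon^2)$. Hence, in $C^p$,
$$U=G+\frac\varepsilon2|\Pi\theta|^2+\frac{\varepsilon^2}2\langle\theta,A(\Pi\theta,\Pi\theta)\rangle+\varepsilon^3U_3+O\big(C_\Lambda\varepsilon^4(1+\|\theta\|_*)^C\big).$$
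The coefficient of $\varepsilon^i$ is a homogeneous polynomial of degree $i+1$ in $\theta$. This follows from the invariance of (13) under $(\theta,W,\varepsilon)\mapsto(s\theta,sW,\varepsilon/s)$.

Insert the expansion into $\mathbb E[\mathbf 1(U(x)-U(y))^2]$. Dropping the indicator from the polynomial terms costs $o(\varepsilon^4)$. The coefficients of $\varepsilon$ and $\varepsilon^3$ then vanish by parity. Since $\Pi_x-\Pi_y$ is traceless, and $\xi$ is independent of $\eta$,
$$\mathbb E\big(|\Pi_x\theta|^2-|\Pi_y\theta|^2\big)^2=2|\Pi_x-\Pi_y|^2,\qquad \mathbb E\big[\theta\,\langle\theta,A(\Pi\theta,\Pi\theta)\rangle\big]=H .$$
So the coefficient of $\varepsilon^2$ is $\Xi$. Appendix C.3 now gives (6).

The function $|z'(x)-z'(y)|^2-|x-y|^2$ is $O(\varepsilon^2)$ in $C^2$. It vanishes on the diagonal together with its gradient. Its size is therefore at most $C_\Lambda\varepsilon^2|x-y|^2$, so $z'$ is an embedding. ∎

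## Appendix D. Proof for Lemma 8

### D.1 Moments at a Point

We integrate in the variables $(w,\eta)$, so that evaluation points no longer depend on $\eta$. By (13),
$$\xi=w-dF(\varepsilon w)+\varepsilon^{-1}df(\varepsilon w)^\top f(\varepsilon w). \tag{19}$$
Thus $\theta\mapsto(w,\eta)$ is injective on the good set. Let $\Omega_x$ be its image. The last term of (19) and its derivative in $w$ are $\varepsilon^2O_0$. The density on $\Omega_x$, relative to the standard Gaussian, is therefore
$$J=e^{(|w|^2-|\xi|^2)/2}\det\frac{\partial\xi}{\partial w}=1+\varepsilon J_1+\varepsilon^2O_0,$$
$$J_1=\int_0^1\partial^2F(t\varepsilon w)(w,w)\,dt-\operatorname{tr}\partial^2F(\varepsilon w).$$
Note that $J_1$ is linear in $\eta$.

The set $\Omega_x$ lies in $\{|w|\le\rho^2\}$ and contains $\{|w|+\|\eta\|_*\le\rho/C_\Lambda\}$. Indeed, for such a pair, (19) defines a good $\theta$. The point $\varepsilon w$ is then a critical point in the region of concavity, so it is the maximizer.

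Let $\mathbb E_0$ denote standard Gaussian integration over $\{|w|\le\rho^2\}\times N_x$. Put
$$\mathcal M_s(x)=\int_{|w|\le2\rho^2}\int\mathsf a(\varphi_x(t\varepsilon w))^s\,\nu(dt)\,e^{-|w|^2/4}\,dw,$$
where $\nu$ dominates the marginals of the finitely many parameter measures in use. Jensen's inequality and (11) give
$$\int\mathcal M_s^q\le C\int\mathsf a^{sq}\qquad(q\ge1). \tag{20}$$

For fixed $w$, every $L^q$ norm of $\partial^lF(t\varepsilon w)$ is at most $C_q|\partial^lf(t\varepsilon w)|$. Hölder's inequality and (8) therefore give
$$\mathbb E_0|O_s|\le C\mathcal M_s,\qquad \mathbb E_0\big[|O_s|\,\mathbf 1_{\Omega_x^c}\big]\le C\varepsilon^2\mathcal M_s. \tag{21}$$
For the second bound there are two cases. If $|w|>\rho/(2C_\Lambda)$, use the Gaussian factor in $w$. Otherwise use Cauchy–Schwarz in $\eta$ and the tail bound for $\|\eta\|_*$.

By (21), we may integrate the explicit terms of each expansion against $\mathbb E_0$. Terms odd in $\eta$ vanish. First,
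$$\big|\mathbb E[\mathbf 1\,\mathcal DU\otimes\mathcal DU]-I\big|\le C\varepsilon^2,\qquad\mathbb E[\mathbf 1\,|\mathcal D^2U|^2]\le C. \tag{22}$$

Next let $2\le j\le k-1$, and expand $J\,\mathcal D^jU\otimes w$. Its leading term is odd in $\eta$. Its coefficient of $\varepsilon$ is $(B_j+J_1\partial^jF(\varepsilon w))\otimes w$. Freezing this coefficient costs $\varepsilon O_{j-1}$ and leaves an odd polynomial in $(w,\eta)$. Hence
$$\big|\mathbb E[\mathbf 1\,\mathcal D^jU\otimes\mathcal DU]\big|\le C\varepsilon^2\mathcal M_{j-1}. \tag{23}$$

Finally let $2\le j\le k$, and expand $J|\mathcal D^jU|^2$ using (15) and (16). The terms $J_1|\partial^jF|^2$ and $\langle\partial^jF,B_j^{\rm ev}\rangle$ are odd in $\eta$. Hence
$$\mathbb E[\mathbf 1\,|\mathcal D^jU(x)|^2]\le\mathbb E_0\big|\partial^jf_x(\varepsilon w)+\varepsilon L_j(x)w\big|^2+C\varepsilon^2\mathcal M_{2j-4}(x). \tag{24}$$

### D.2 Moving the Base Point to the Maximizer

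We cannot freeze $\partial^kf_x(\varepsilon w)$ in (24), since that would cost a derivative. Instead put $y=\varphi_x(\varepsilon w)$ and $x=\varphi_y(\varepsilon w')$, and identify the tangent planes as in (11). In this subsection, $O_s$ refers to the chart at $y$ and the vector $w'$.

For $\chi=\Pi_x(\varphi_y-x)$, we have $\partial\chi(0)=I+\varepsilon^2O_0$. For $i\ge2$,
$$\partial^i\chi(0)=\Pi_xA_i(y)=\varepsilon O_{i-2}.$$
The plane $T_x$ is the graph of $df_y(\varepsilon w')=\varepsilon A_2(y)w'+\varepsilon^2O_1$. So, more precisely,
$$\partial^i\chi(0)=\varepsilon\langle A_2(y)(w',\cdot),A_i(y)\rangle+\varepsilon^2O_{i-1}. \tag{25}$$

Differentiate $\varphi_x=\varphi_y\circ\chi^{-1}$ $j$ times at $\varepsilon w$. Up to $\varepsilon^2O_{j-2}$, the result is $A_j(y)$ plus contractions of $\partial^{j-i+1}\varphi_y(0)$ with $\partial^i\chi(0)$, for $2\le i\le j$. The term with $i=j$ takes values in $T_y$. To the others we apply (25).

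The same chain rule at $0$ gives, for $i<k$,
$$A_i(x)=\partial^if_y(\varepsilon w')+\varepsilon O_{i-2}=A_i(y)+\varepsilon O_{i-1}.$$
Thus $L_j(x)w=-L_j(y)w'+\varepsilon O_{j-2}$. Altogether,
$$\partial^jf_x(\varepsilon w)+\varepsilon L_j(x)w=A_j(y)+\varepsilon L_j'(y)w'+\varepsilon Y+\varepsilon^2O_{j-2}.$$
Here $L_j'(y)$ is a polynomial in the $A_i(y)$ of weight at most $j-3$, with $L_2'=0$. The term $Y=O_{j-2}$ takes values in $T_y$, so it is orthogonal to $A_j(y)$. The squared norm is therefore
$$|A_j(y)|^2+2\varepsilon\langle A_j(y),L_j'(y)w'\rangle+\varepsilon^2O_{2j-4}.$$

Integrate (24) over $x$, and change variables by (11). The Gaussian densities of $w$ and $w'$ differ by a factor $1+\varepsilon^2O_0$. The new domain lies between the balls of radii $\rho^2/2$ and $2\rho^2$. The linear term integrates to zero on the smaller ball. Outside that ball, $e^{-|w'|^2/2}(1+|w'|)^C\le\varepsilon^2e^{-|w'|^2/4}$. By (20) and (10),
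$$\mathbb E\Big[\mathbf 1\int|\mathcal D^jU|^2\Big]\le\int|A_j|^2+C\varepsilon^2\mathcal E_k\qquad(2\le j\le k). \tag{26}$$

### D.3 The Energy of the New Manifold

Let $Z_j=\mathcal D^jz'$ and $\Gamma_j=Z_1^\top Z_j$. Both $\Gamma_1$ and $|Z_2|^2$ are derivatives of $|z'(x)-z'(y)|^2$ on the diagonal. Appendix C.3, with (22), (23), (26), (20) and (10), gives
$$\|\Gamma_1-I\|_\infty\le C\varepsilon^2,\qquad\|Z_2\|_\infty\le C,\qquad\|Z_j\|_2^2\le\int|A_j|^2+C\varepsilon^2\mathcal E_k,$$
$$\|\Gamma_i\|_{2\kappa/(i-1)}\le C\varepsilon^2\mathcal E_k^{(i-1)/(2\kappa)}\qquad(2\le i\le k-1).$$
Applying (10) to $h=z'$ also gives $\|Z_q\|_{2\kappa/(q-2)}\le C\mathcal E_k^{(q-2)/(2\kappa)}$ for $2\le q\le k$.

The graph coordinate of $z'(\Sigma)$ at $z'(x)$ is
$$\Psi=\Gamma_1^{-1/2}Z_1^\top\big(z'\circ\varphi_x-z'(x)\big),\qquad\text{so}\qquad\partial^i\Psi(0)=\Gamma_1^{-1/2}\Gamma_i .$$
The new graph function is the normal part of $z'\circ\varphi_x\circ\Psi^{-1}-z'(x)$. The normal part of $Z_1$ vanishes. The chain rule therefore gives
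$$|A_j'|\le(1+C\varepsilon^2)|Z_j|+C\sum|Z_q|\prod_l|\Gamma_{i_l}| .$$
The sum runs over nonempty products with $q\ge2$, $i_l\ge2$ and $q+\sum_l(i_l-1)=j$. In particular $i_l\le k-1$.

The reciprocal Hölder exponents in each product add up to $(j-2)/(2\kappa)\le1/2$. Since $\operatorname{vol}\Sigma\le\mathcal E_k$, the sum has $L^2$ norm at most $C\varepsilon^2\mathcal E_k^{1/2}$. The new volume element is $\sqrt{\det\Gamma_1}\le1+C\varepsilon^2$ times the old one. Hence
$$\int_{z'(\Sigma)}|A_j'|^2\le\int_\Sigma|A_j|^2+C\varepsilon^2\mathcal E_k(\Sigma).$$
Summing over $2\le j\le k$ and adding the volume proves the lemma. ∎
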